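# Grading the Drafts: Sharp Local Coverage for Multi-Path Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-path speculative decoder can select one of $K$ drafts and verify it against the distribution that the selection induces. Sequential Martingale Selection (SMS) describes a family of such distributions by one scalar per prefix. Its best member gains at least a fraction $1-(1-1/K)^{K-1}$ of the largest possible improvement over single-path verification, which is between 50% and 63.2%. We remove this ceiling. *Graded Martingale Selection* (GMS) keeps $n$ scalars per prefix, remains exactly realizable, and guarantees at least $\cos^2(\pi/(2n+2))$ for every path budget, block length and vocabulary. Two scalars give 75%, four give 90%, and fifteen give 99%. The trade-off is sharp: no scheme with convex local constraints on $n$-dimensional states has larger radial coverage than GMS with $n+1$ scalars, and the optimal loss is $(1+O(1/n))\,\pi^2K/(8(K-1)n^2)$, uniformly in $K$. We also give a lossless online rule that solves the one-layer problem exactly without further target evaluations.

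## 1 Introduction

Speculative decoding speeds up a large language model by drafting tokens cheaply and scoring them in one target call (Leviathan et al., 2023; Chen et al., 2023). The verifier decides how many drafted tokens survive. Block Verification (BV) is optimal for a single draft (Sun et al., 2025). With $K$ independent drafts, an optimal verifier selects one path and runs BV against the law of that path (Thomas et al., 2026).

The laws that a selector can induce obey one constraint for every set of paths. Anonymous (2026) replaced these constraints by a bounded scalar martingale on the prefix tree. Theorem 5 of that paper shows that the resulting SMS family contains the full selector space shrunk by the factor $1-(1-1/K)^{K-1}$, and hence secures the same fraction of the optimal gain. More than a third of the gain is left unguaranteed for every $K$.

This raises three questions. *First, how much can local states cover?* The barrier $1-1/e$ might be the price of locality itself. *Second, what is the best use of a given amount of state?* A different local description might be far more economical than a martingale. *Third, can a richer state be updated online?* It should need only the distributions already computed along the drafts.

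**Contributions.** We answer these questions with GMS, in which each candidate receives a random grade and the highest grade wins.

First, we raise both coverage guarantees of SMS to a constant $\rho_{K,n}=1-O(n^{-2})$, where $n$ is the state dimension. The case $n=1$ recovers SMS. Already for $n=2$, our guarantee at every $K$ exceeds the limiting guarantee of SMS.

Second, we bound the coverage of all convex local schemes, including nonlinear ones tailored to the draft model. GMS is radially optimal among them to within one state coordinate, and exactly optimal for $n=1$. The same holds for the objective guarantee among martingale schemes. Within these classes, enlarging the state is therefore necessary to improve on SMS.

Finally, we solve the one-layer retained-mass problem over graded gates in $O(n|\mathcal V|)$ operations per prefix and obtain a lossless decoder.

## 2 Related Work

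**Multi-Draft Verification.** SpecTr treats verification at one node as optimal transport (Sun et al., 2023). Khisti et al. (2025) decompose the optimal token-level rule into selection followed by single-draft verification. QuotaAccept is optimal among sequential verifiers at one node (Chen et al., 2026), and UniVer composes conditionally optimal steps along a tree (Weng et al., 2026). These optimality statements concern individual nodes rather than the full block.

**Path Selection.** Thomas et al. (2026) characterize the selector space and the optimal block efficiency. Their feasibility inequalities are those of reduced-form auctions (Border, 1991). The closest work is Anonymous (2026), whose coverage theorem is the best that we know for a local family. From it we take martingale gates, the two notions of coverage, the concavity argument linking them, and the one-layer objective.

**Coarse Priority Classes.** Selection by a few grades is an old idea. Quadratic loss rates appear in priority rationing (Wilson, 1989) and in auctions with bounded communication (Blumrosen et al., 2007). Our selection rule is essentially that of the batched prophet model of Alaei et al. (2022). The March 2022 version of that paper states a ratio $1-e^{-n}$ for $n$ thresholds. This rate cannot hold for large $n$: with two uniform rewards and class lengths $m_j$, ties alone lose $\sum_j m_j^3/6\ge 1/(6(n+1)^2)$.

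Those works tune the classes to a known reward distribution. Here one family must serve every target, and our impossibility results allow real-valued states rather than finitely many messages. Their proofs combine the cut-and-paste argument of communication complexity with the use of the Borsuk–Ulam theorem in the theory of widths (Pinkus, 1985).

## 3 Preliminaries

**Setup and notation.** Let $q$ and $p$ be the draft and target distributions on $\mathcal V^L$, where $\mathcal V$ is finite. For a distribution $r$ on paths, $r(s)$ is the probability of the prefix $s$. Prefixes with $q(s)=0$ are never proposed and are ignored. Fix $K\ge2$ and put

$$k=K-1,\qquad \kappa=\frac{K}{2k},\qquad d_K=(1-1/K)^k,\qquad G(u)=u-u^K .$$

**Retained mass.** BV is lossless for every proposal $r$ (Sun et al., 2025). Its expected number of output tokens is

$$J(r)=\sum_{|s|\le L}\mu_r(s),\qquad \mu_r(\varnothing)=1,\qquad \mu_r(sx)=\min\{r(sx),\,\mu_r(s)p(x\mid s)\}. \tag{1}$$

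The terms of depth $i$ sum to the probability that at least $i$ draft tokens are retained (Anonymous, 2026, Proposition 2 and Appendix A.3). By induction on $|s|$, each $\mu_r(s)$ is concave in $r$.

**The selector space.** Let $\mathcal R_K(q)$ be the set of laws obtained by a randomized choice of one of $K$ i.i.d. paths from $q$. It is compact, convex and contains $q$. Write $J^\star$ for the maximum of $J$ on it.

If all candidates lie in a set $T$ of paths, so does the selected one. Thus every $r\in\mathcal R_K(q)$ satisfies

$$D_r(T):=q(T)-r(T)\le G(q(T)). \tag{2}$$

If the selector returns the highest candidate in a fixed total order, equality holds for every lower set $T$ of that order.

**Coverage.** A *scheme* assigns to each $(\mathcal V,L,q)$ a nonempty family $\mathcal F(q)\subseteq\mathcal R_K(q)$. For $\lambda\in[0,1]$, it has *radial coverage* $\lambda$ if

$$(1-\lambda)q+\lambda\mathcal R_K(q)\subseteq\mathcal F(q)\quad\text{for all }q.$$

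It has *objective coverage* $\lambda$ if

$$\sup_{r\in\mathcal F(q)}J(r)-J(q)\ge\lambda\,(J^\star-J(q))\quad\text{for all }q,p.$$

Radial coverage implies objective coverage: apply concavity of $J$ at $(1-\lambda)q+\lambda r^\star$, where $r^\star$ attains $J^\star$. SMS has both with $\lambda=1-d_K$.

## 4 Graded Martingale Selection: How Much Can Local States Cover?

A scalar gate divides candidates into two classes and cannot distinguish within a class. We refine the division while keeping the conservation law local.

### 4.1 Graded Gates Give an Exact Selector

A *grid* is a sequence $0=v_0<v_1<\dots<v_{n+1}=1$. For each grade $j\in\{0,\dots,n\}$, define

$$m_j=v_{j+1}-v_j,\qquad \omega_j=\frac{v_{j+1}^K-v_j^K}{v_{j+1}-v_j}.$$

Then $0<\omega_0<\dots<\omega_n$. A *graded gate process* attaches to each prefix a probability vector $\alpha_s$ on the grades, subject to

$$\alpha_\varnothing=m,\qquad \alpha_s=\sum_xq(x\mid s)\,\alpha_{sx}\quad(|s|<L). \tag{3}$$

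Each state has $n$ free coordinates. Put $A_s=\langle\omega,\alpha_s\rangle$ and $r_\alpha(X)=q(X)A_X$, and let $\mathcal G_v(q)$ be the set of all such $r_\alpha$.

The selector independently draws a grade from $\alpha_X$ for each candidate $X$. It returns the first candidate whose grade is highest.

**Theorem 1 (Exact Realization).** *The selected path has law $r_\alpha$, and*

$$r_\alpha(s)=q(s)A_s,\qquad r_\alpha(x\mid s)=q(x\mid s)A_{sx}/A_s.$$

*In particular, $\mathcal G_v(q)\subseteq\mathcal R_K(q)$.*

Appendix A.1 has the proof. The conditionals required by BV can thus be read from the states of a prefix and its children.

### 4.2 From Local Gates to an Inscribed Polygon

Let $G_v$ be the piecewise linear function that agrees with $G$ on the grid.

**Proposition 2 (Polygon Description).** *A distribution $r$ on the support of $q$ lies in $\mathcal G_v(q)$ if and only if $D_r(T)\le G_v(q(T))$ for every set $T$ of paths. Consequently, $\mathcal G_v$ has radial coverage*

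$$\rho_K(v):=\inf_{0<u<1}G_v(u)/G(u).$$

The proof is in Appendix A.2. Grading replaces the curve in (2) by an inscribed polygon, and nothing further is lost as the tree deepens. For $n=1$ and $v_1=1-1/K$, the weights are $\omega_0=d_K$ and $\omega_1=d_K+K(1-d_K)$, so $\mathcal G_v(q)$ is exactly the SMS family.

### 4.3 Near-Complete Coverage

Let $\rho_{K,n}$ be the supremum of $\rho_K(v)$ over grids with $n$ interior points.

**Theorem 3 (Radial and Objective Coverage of GMS).** *For all $K\ge2$ and $n\ge1$, there is a grid $v$, depending only on $K$ and $n$, such that for every $\mathcal V,L,q,p$,*

$$(1-\rho_{K,n})\,q+\rho_{K,n}\,\mathcal R_K(q)\subseteq\mathcal G_v(q)\subseteq\mathcal R_K(q),$$

$$\max_{r\in\mathcal G_v(q)}J(r)-J(q)\ge\rho_{K,n}\,\bigl(J^\star-J(q)\bigr).$$

*The constants satisfy $\rho_{K,1}=1-d_K$, $\ \rho_{2,n}=\cos^2\frac{\pi}{2n+2}$, and*

$$\rho_{K,n}\ \ge\ \max\left\{\cos^2\frac{\pi}{2n+2},\ \Bigl(1+\kappa\tan^2\frac{\pi}{2n+1}\Bigr)^{-1}\right\}. \tag{4}$$

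Appendices A.3 and A.4 give the proof. Both bounds in (4) come from explicit grids. The first uses $v_j=\sin^{2/k}\bigl(j\pi/(2n+2)\bigr)$.

Table 1: Guaranteed percentage of the optimal gain, rounded down.

| | SMS ($n=1$) | $n=2$ | $n=3$ | $n=4$ | $n=7$ | $n=15$ |
|---|---|---|---|---|---|---|
| $K=2$ | 50.0 | 75.0 | 85.3 | 90.4 | 96.1 | 99.0 |
| $K=6$ | 59.8 | 75.9 | 87.7 | 92.6 | 97.3 | 99.3 |
| $K\to\infty$ | 63.2 | 79.1 | 89.6 | 93.7 | 97.7 | 99.4 |

## 5 Splicing Bounds: Can Any Local Scheme Do Better?

Instead of grade probabilities, a state could hold moments, entropy budgets, or quantities that are not conserved. The following class includes such designs whenever their constraints are convex.

A *local scheme of dimension $n$* attaches a state $\sigma_s\in\mathbb R^n$ to each prefix. At each $s$ with $|s|<L$, it requires $(\sigma_s,(\sigma_{sx})_x)$ to lie in a convex set. It reads each path probability $r(X)$ as an affine function of $\sigma_X$. The family $\mathcal F(q)$ consists of the outputs of all feasible assignments and must lie in $\mathcal R_K(q)$. The sets and affine functions may depend on the prefix and on the whole of $q$, but not on $p$.

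A *martingale scheme* is the special case specified by a compact convex set $C\subset\mathbb R^n$, a root state and an affine function $A$, all depending only on $K$. It requires $\sigma_s\in C$ and $\sigma_s=\sum_xq(x\mid s)\sigma_{sx}$, and outputs $r(X)=q(X)A(\sigma_X)$. Both SMS and GMS are martingale schemes.

**Theorem 4 (Limits of Local Coverage).** *Consider a local scheme of dimension $n\ge1$.*

1. *If it has radial coverage $\lambda$, then*
$$\lambda\le\min\left\{\rho_{K,n+1},\ \Bigl(1+\kappa\tan^2\frac{\pi}{2n+4}\Bigr)^{-1}\right\}. \tag{5}$$
2. *If $n=1$ and it has radial coverage $\lambda$, then $\lambda\le1-d_K$.*
3. *For a martingale scheme, objective coverage $\lambda$ implies radial coverage $\lambda$. Parts 1 and 2 therefore also bound its objective coverage.*
4. *For any local scheme, objective coverage $\lambda$ implies $\lambda\le1-\kappa/(n+2)^2$.*

The proof occupies Appendix B. When two assignments have the same state at a prefix, their subtrees below it can be exchanged. With too few coordinates, two opposite ways of prioritizing the branches must share a state. The exchange then gives both branches priority at once, which (2) limits.

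Since $1/2<\kappa\le1$, expanding (4) and (5) determines the leading constant.

**Corollary 5 (Sharp State–Coverage Trade-off).** *The optimal radial loss $1-\lambda$ among local schemes of dimension $n$, the optimal objective loss among martingale schemes of dimension $n$, and $1-\rho_{K,n}$ are each*

$$\frac{\pi^2K}{8(K-1)\,n^2}\,\bigl(1+O(1/n)\bigr),$$

*with an absolute implied constant.*

## 6 Window Allocation: How to Set the Gates Online?

Maximizing $J$ over the whole family involves target probabilities at unsampled prefixes. As in SMS-LP1 (Anonymous, 2026), we maximize the retained mass of the next layer instead.

### 6.1 The One-Layer Problem

At a prefix $s$, put $B_s=\mu(s)/q(s)$, $q_x=q(x\mid s)$ and $c_x=B_s\,p(x\mid s)$. Write $y_x=q_x\alpha_{sx}$ and $z_x=\langle\omega,y_x\rangle$. By (1), $\mu(sx)=q(s)\min\{z_x,c_x\}$, so the problem is

$$\max\ \sum_x\min\{z_x,c_x\}\quad\text{subject to}\quad y_x\ge0,\quad\|y_x\|_1=q_x,\quad\sum_xy_x=\alpha_s. \tag{6}$$

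The *window rule* keeps a stock of grade mass, initially $\alpha_s$, laid out on an interval from the highest grade to the lowest. It processes tokens in a fixed order. Token $x$ receives the leftmost window of length $q_x$ whose value $z_x$ is closest to $c_x$. The window is then removed and the gap closed.

This rule adapts the polymatroid greedy algorithm (Edmonds, 1970). Windows of this kind also appear as the shadows of atoms in Beiglböck and Juillet (2016).

### 6.2 The Decoder and Its Guarantees

> **Algorithm 1: GMS with window allocation**
>
> **Require:** $K$ i.i.d. drafts, the draft and target distributions along them, and the grid of Theorem 3.
>
> 1. Set $(\alpha_\varnothing,B_\varnothing)=(m,1)$.
> 2. At each distinct sampled prefix $s$ with $|s|<L$, in order of length, run the window rule. Set $\alpha_{sx}=y_x/q_x$, $B_{sx}=\min\{z_x,c_x\}/q_x$ and $r(x\mid s)=z_x/A_s$.
> 3. Draw the candidates' grades. Let $X^\star$ be the first candidate of highest grade.
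> 4. Return $\mathrm{BV}(X^\star;p,r)$.

**Theorem 6 (Exact One-Layer Allocation and Losslessness).** *The window rule solves (6) in $O(n|\mathcal V|)$ arithmetic operations. Algorithm 1 is lossless and evaluates the target only at sampled prefixes. Its gain over single-path BV in the probability of retaining the first token is at least $\rho_{K,n}$ times the largest such gain of any selector.*

Appendix C contains the proof. For $L=1$, Algorithm 1 therefore attains the objective guarantee of Theorem 3.

## 7 Conclusion

The $1-1/e$ ceiling of SMS comes from its scalar state rather than from locality. With $n$ scalars per prefix, graded gates cover all but $\Theta(n^{-2})$ of the selector space radially. No convex local scheme reaches the same radial coverage with substantially less state.

**Limitations and Scope.** Like the theorem it improves, Theorem 3 concerns the best member of a family. For $L>1$ we do not claim that Algorithm 1 finds this member or always outperforms SMS-LP1. For the objective loss of general local schemes, our upper and lower bounds differ by an asymptotic factor $\pi^2/4$. We report no experiments.

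## A Proofs for Graded Martingale Selection

### A.1 Proof of Exact Realization

By (3), the candidates' grades are i.i.d. with law $m$. Candidate $i$ with grade $j$ wins exactly when all earlier grades are less than $j$ and all later grades are at most $j$. The probability of selecting path $X$ with grade $j$ is therefore

$$q(X)\alpha_X(j)\sum_{i=1}^Kv_j^{\,i-1}v_{j+1}^{\,K-i}=q(X)\alpha_X(j)\,\omega_j .$$

Summing over $j$ gives $r_\alpha(X)$. Summing over the extensions of $s$ and using (3) gives $r_\alpha(s)=q(s)A_s$. The conditional formula follows because $A_s\ge\omega_0>0$. ∎

### A.2 Proof of the Polygon Description

We use the standard majorization argument. The function $u-G_v(u)$ vanishes at $0$ and has slope $\omega_j$ on $[v_j,v_{j+1}]$.

**Necessity.** Given $\alpha$ and $T$, put $e_j=\sum_{X\in T}q(X)\alpha_X(j)$. Then $0\le e_j\le m_j$, $\sum_je_j=q(T)$ and $r_\alpha(T)=\sum_j\omega_je_j$. This sum is smallest when the lowest grades are filled first. Hence $r_\alpha(T)\ge q(T)-G_v(q(T))$.

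**Sufficiency.** Let $r$ satisfy the inequalities, and let $f$ be any real function on paths. List the paths $X_1,\dots,X_M$ in nondecreasing order of $f$, and put $T_i=\{X_1,\dots,X_i\}$. Define $q(X_i)\alpha_{X_i}(j)$ to be the length of

$$[q(T_{i-1}),q(T_i)]\cap[v_j,v_{j+1}].$$

Extend $\alpha$ to prefixes by conditional expectation under $q$. It satisfies (3), and $r_\alpha(T_i)=q(T_i)-G_v(q(T_i))\le r(T_i)$. Summation by parts gives

$$\langle f,r_\alpha-r\rangle=\sum_{i<M}\bigl(f(X_{i+1})-f(X_i)\bigr)\bigl(r(T_i)-r_\alpha(T_i)\bigr)\ge0.$$

No linear functional strictly separates $r$ from the compact convex set $\mathcal G_v(q)$, so $r\in\mathcal G_v(q)$.

**Coverage.** Let $r\in\mathcal R_K(q)$, $\lambda=\rho_K(v)$ and $\bar r=(1-\lambda)q+\lambda r$. By (2),

$$D_{\bar r}(T)=\lambda D_r(T)\le\lambda G(q(T))\le G_v(q(T)).\qquad∎$$

### A.3 The Optimal Grid

Let $\ell_t$ be the tangent line to $G$ at $t$. For $0\le a<b\le1$, the lines $\ell_a$ and $\ell_b$ meet at a point $(w,h)$ with $a<w<b$ and $h>G(w)$. Define the *tangent ratio*

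$$\psi(a,b)=G(w)/h\in(0,1).$$

A *chain with $N$ cells* is a sequence $0=t_0<\dots<t_N=1$. The *ratio* of a grid cell $[v_j,v_{j+1}]$ is the infimum of $G_v/G$ over its interior.

**Lemma 7 (Balanced Grids).** *A grid whose cells all have the same ratio attains $\rho_{K,n}$, and such a grid exists. Moreover, some chain with $n$ cells has $\psi(t_{j-1},t_j)=\rho_{K,n}$ for every $j$.*

*Proof.* Suppose that all cells of $v$ have ratio $\lambda$, and let $v'$ be another grid. Take the largest $j\le n$ with $v'_j\le v_j$. Then $[v_j,v_{j+1}]\subseteq[v'_j,v'_{j+1}]$. Concavity gives $G_{v'}\le G_v$ on the smaller cell, so $\rho_K(v')\le\lambda$.

For existence, set $\psi(a,a)=1$. This extension is clearly continuous at $(a,a)$ for $0<a<1$. It is also continuous at $(0,0)$ and $(1,1)$. Indeed, concavity gives $h\le\min\{\ell_0(w),\ell_1(w)\}=\min\{w,k(1-w)\}$, and the quotient of $G(w)$ by this minimum tends to $1$ as $w\to0$ or $w\to1$.

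The Knaster–Kuratowski–Mazurkiewicz lemma (1929) states that closed subsets $C_1,\dots,C_n$ of the standard simplex in $\mathbb R^n$ have a common point if every point lies in some $C_j$ for which its $j$th coordinate is positive. Take the coordinates to be the lengths $t_j-t_{j-1}\ge0$. Let $C_j$ be the set where the $j$th tangent ratio is smallest. The hypothesis holds because $\psi<1$ exactly on cells of positive length. At a common point, all tangent ratios equal some $\lambda<1$, so all lengths are positive.

For $1\le j\le n$, let $v_j$ be the abscissa at which $\ell_{t_{j-1}}$ and $\ell_{t_j}$ meet. For $0\le j\le n$, we have $G_v=\lambda\ell_{t_j}$ on $[v_j,v_{j+1}]$, since the two sides agree at the endpoints. Also $\ell_{t_j}/G\ge1$, with limit $1$ at $t_j\in[v_j,v_{j+1}]$. Every cell thus has ratio $\lambda$, and $\lambda=\rho_{K,n}$. ∎

### A.4 Proof of Radial and Objective Coverage

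Theorem 1, Proposition 2 and Lemma 7 give the inclusions in Theorem 3. The objective bound follows by concavity. For $n=1$, the tangents $u$ and $k(1-u)$ meet at $w=h=k/K$, so $\rho_{K,1}=\psi(0,1)=1-d_K$. It remains to prove (4) and the formula for $K=2$.

**A test for one cell.** Fix $\eta>0$, and call a cell *good* if its ratio is at least $1/(1+\eta)$. The first cell has ratio $1-v_1^k$, so it is good when

$$v_1^k/(1-v_1^k)\le\eta. \tag{7}$$

Any other cell is good if some tangent satisfies $\ell_t\le(1+\eta)G$ at both endpoints, since then $(1+\eta)G_v\ge\ell_t\ge G$ on the cell. For an endpoint $u$, put $x=u^k$ and $y=t^k$. Then

$$\ell_t(u)-G(u)=u^K\phi(y/x),\qquad \phi(\zeta):=1-K\zeta+k\zeta^{1+1/k}.$$

It thus suffices to find one $y\in[v_j^k,v_{j+1}^k]$ such that

$$\phi(y/x)\le\eta\,(1-x)/x\qquad\text{for }x\in\{v_j^k,v_{j+1}^k\}. \tag{8}$$

We will use the following identity, valid for $\theta'=\theta+\delta$:

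$$\sin^2\theta'-\sin^2\theta=\tan\delta\,(\sin\theta\cos\theta+\sin\theta'\cos\theta'). \tag{9}$$

**The first grid.** Take $\delta=\pi/(2n+2)$, $\eta=\tan^2\delta$ and $v_j^k=\sin^2(j\delta)$. Condition (7) holds with equality. Since $k\zeta^{1/k}\le\zeta+k-1$, we have $\phi(\zeta)\le(\zeta-1)^2$. The inequality in (8) therefore holds whenever

$$|y-x|\le\tan\delta\,\sqrt{x(1-x)}.$$

By (9), the intervals so defined at the two endpoints meet. All cells are good, and $\rho_{K,n}\ge\cos^2\delta$.

For $K=2$, the chord over a cell $[a,b]$, divided by $G(u)$, equals $ab/u+(1-a)(1-b)/(1-u)$. By Cauchy–Schwarz, its infimum over $(0,1)$ is

$$\bigl(\sqrt{ab}+\sqrt{(1-a)(1-b)}\bigr)^2=\cos^2\delta.$$

The quotient is at least $1$ outside the cell, so every cell has ratio exactly $\cos^2\delta$. Lemma 7 gives $\rho_{2,n}=\cos^2\delta$.

**The second grid.** Put $\gamma=(2+1/k)/3\in(2/3,1]$. We claim that

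$$\phi(\zeta)\le\kappa\bigl((\zeta^\gamma-1)/\gamma\bigr)^2\qquad(\zeta>0). \tag{10}$$

Both sides and their first derivatives vanish at $1$. By weighted AM–GM, the second derivative of the right side is

$$2\kappa\Bigl[\tfrac{2\gamma-1}{\gamma}\,\zeta^{2\gamma-2}+\tfrac{1-\gamma}{\gamma}\,\zeta^{\gamma-2}\Bigr]\ge2\kappa\,\zeta^{3\gamma-3}=\phi''(\zeta).$$

This proves (10).

Now take $\delta=\pi/(2n+1)$, $\eta=\kappa\tan^2\delta$ and $\beta=\sin^2(\delta/2)$. Define

$$\theta_j=(j-\tfrac12)\delta,\qquad v_j^k=\frac{\sin^2\theta_j+\beta}{1+\beta}\qquad(1\le j\le n+1).$$

Then $v_{n+1}=1$. The left side of (7) equals $2\tan^2(\delta/2)\le\frac12\tan^2\delta\le\eta$.

By (10), the inequality in (8) holds whenever $|y^\gamma-x^\gamma|\le\gamma\tan\delta\;x^{\gamma-1/2}\sqrt{1-x}$. For consecutive angles $\theta<\theta'$, put $R=(\sin^2\theta+\beta)^{1/2}$ and $S=(\sin^2\theta'+\beta)^{1/2}$. A common $y$ exists provided that

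$$\frac{S^{2\gamma}-R^{2\gamma}}{\gamma}\le\tan\delta\,\bigl(R^{2\gamma-1}\cos\theta+S^{2\gamma-1}\cos\theta'\bigr).$$

The inequality $\sinh(\gamma\zeta)\le\gamma\sinh\zeta$, at $\zeta=\log(S/R)$, bounds the left side by $(RS)^{\gamma-1}(S^2-R^2)$. Put $U=R^\gamma S^{1-\gamma}$ and $V=S^\gamma R^{1-\gamma}$. By (9), it is enough to show that

$$(U-\sin\theta)\cos\theta+(V-\sin\theta')\cos\theta'\ge0. \tag{11}$$

We have $U\ge R\ge\sin\theta$. Moreover,

$$(U+V)^2\ge4RS\ge4(\sin\theta\sin\theta'+\beta)\ge(\sin\theta+\sin\theta')^2.$$

The second step is Cauchy–Schwarz, and the third uses $0\le\sin\theta'-\sin\theta\le2\sin(\delta/2)$. The left side of (11) equals

$$(U-\sin\theta)(\cos\theta-\cos\theta')+(U+V-\sin\theta-\sin\theta')\cos\theta',$$

and both terms are nonnegative. All cells are good, which gives the second bound in (4). ∎

## B Proofs for the Splicing Bounds

### B.1 Exchanging Subtrees

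Suppose that two feasible assignments of a local scheme agree at a prefix $s$. Each constraint involves either only $s$ and its descendants, or no strict descendant of $s$. Exchanging the states below $s$ therefore produces two feasible assignments. We call this operation *splicing*.

For $a<b$, define the *midpoint gap* and the *midpoint ratio* by

$$\Delta(a,b)=G\Bigl(\frac{a+b}2\Bigr)-\frac{G(a)+G(b)}2,\qquad \chi(a,b)=\frac{G(a)+G(b)}{2\,G((a+b)/2)}.$$

Fix a chain with $N$ cells. Write $\bar t_j=(t_{j-1}+t_j)/2$ and $\Delta_j=\Delta(t_{j-1},t_j)$. Take $L=2$, with paths $(\pm,j)$ for $1\le j\le N$, and set

$$q(\pm,j)=\frac{t_j-t_{j-1}}2,\qquad r^\xi(\pm,j)=\frac{t_j^K-t_{j-1}^K}2\mp\xi_j\Delta_j\qquad(\xi\in[-1,1]^N).$$

For a sign vector $\xi$, order the paths by their second token, and put $(\xi_j,j)$ below $(-\xi_j,j)$. Then $r^\xi$ is the law of the highest of $K$ candidates. Indeed, the two paths of cell $j$ receive masses $\bar t_j^K-t_{j-1}^K$ and $t_j^K-\bar t_j^K$. By convexity, $r^\xi\in\mathcal R_K(q)$ for every $\xi$ in the cube.

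**Lemma 8 (Antipodal Splicing).** *Let $\mathcal F$ be a local scheme of dimension $n$, let $\lambda\in[0,1]$, and let $\varepsilon\ge0$. Let $P$ be the intersection of $[-1,1]^N$ with a linear subspace of dimension $n+1$. Suppose that, for every $\xi\in P$, some member of $\mathcal F(q)$ is within total variation distance $\varepsilon$ of $(1-\lambda)q+\lambda r^\xi$. Then, for some $j$,*

$$\lambda G(\bar t_j)-\varepsilon\le\tfrac12\bigl(G(t_{j-1})+G(t_j)\bigr).$$

*Proof.* At each vertex of $P$, choose a feasible assignment producing such a member. Triangulate $P$ without adding vertices, and interpolate linearly. This gives a continuous map $\xi\mapsto\sigma(\xi)$. By convexity, each $\sigma(\xi)$ is feasible and its output is within $\varepsilon$ of $(1-\lambda)q+\lambda r^\xi$.

The Borsuk–Ulam theorem states that every continuous map from the $n$-sphere to $\mathbb R^n$ identifies two antipodal points (Matoušek, 2003). Radial projection identifies the relative boundary of $P$ with that sphere and preserves antipodes. Applied to the state at the prefix $+$, the theorem gives $\xi\in P$ with $\|\xi\|_\infty=1$ and $\sigma_+(\xi)=\sigma_+(-\xi)$. Replacing $\xi$ by $-\xi$ if necessary, assume that $\xi_j=1$.

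Let $r$ and $r'$ be the outputs at $\xi$ and $-\xi$. Put

$$S_i=\{(\pm,l):l\le i\},\qquad T^\pm=S_{j-1}\cup\{(\pm,j)\}.$$

We have $q(S_i)=t_i$, $q(T^\pm)=\bar t_j$ and $r^\xi(T^+)=r^{-\xi}(T^-)=\bar t_j^K$. Hence $D_r(T^+)$ and $D_{r'}(T^-)$ are each at least $\lambda G(\bar t_j)-\varepsilon$.

Splice at $+$. Let $\hat r$ agree with $r$ on the $+$ branch and with $r'$ on the $-$ branch, and let $\check r$ be the opposite combination. Both belong to $\mathcal F(q)\subseteq\mathcal R_K(q)$. Regrouping the paths and applying (2) gives

$$D_r(T^+)+D_{r'}(T^-)=D_{\hat r}(S_j)+D_{\check r}(S_{j-1})\le G(t_j)+G(t_{j-1}).\qquad∎$$

### B.2 Comparing Midpoints and Tangents

Lemma 8 involves midpoints, whereas the optimal grid is governed by tangents. The next inequality connects the two.

**Lemma 9 (Midpoint–Tangent Comparison).** *For $0\le a<b\le1$, we have $\chi(a,b)\le\psi(a,b)$.*

*Proof.* Put $d=b-a$ and $\bar u=(a+b)/2$, and let $(w,h)$ be the intersection of $\ell_a$ and $\ell_b$. Define

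$$H(y)=\ell_a(a+y)-G(a+y)=y^2Q(y),\qquad Q(y)=\sum_{i=0}^{K-2}g_iy^i,\qquad g_i=\binom K{i+2}a^{K-2-i}.$$

**Convexity of $1/Q$.** On $(0,\infty)$ we have $(1/Q)''=(2Q'^2-QQ'')/Q^3$. Extend the sequence $(g_i)$ by zeros. After symmetrization, the coefficient of $y^{l-2}$ in the numerator is

$$\sum_{i=0}^lg_ig_{l-i}\Bigl(3i(l-i)-\frac{l(l-1)}2\Bigr).$$

The weights in parentheses sum to zero, because $\sum_ii(l-i)=(l^3-l)/6$. They are symmetric about $l/2$ and increase toward it. The products $g_ig_{l-i}$ are also symmetric and nondecreasing toward $l/2$, since $(g_i)$ is log-concave without internal zeros. By Chebyshev's sum inequality, the coefficient is nonnegative. Thus $1/Q$ is convex.

**Comparing the gaps.** Put $\nu=H(d)/(d\,H'(d))$. Then $1/\nu-2=d\,Q'(d)/Q(d)\ge0$, so $0<\nu\le1/2$. The tangent to $H$ at $d$ vanishes at $w-a$. Hence $w=a+(1-\nu)d\ge\bar u$.

Bounding $1/Q$ below by its tangent at $d$ gives

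$$H((1-\zeta)d)\le H(d)\,\frac{(1-\zeta)^2}{1+\zeta(1/\nu-2)}\qquad(0\le\zeta<1).$$

The fraction equals $\nu/2$ at $\zeta=1/2$ and $(1-\nu)/2$ at $\zeta=\nu$. Adding these two cases yields

$$h-G(w)=H((1-\nu)d)\le\tfrac12H(d)-H(d/2)=\Delta(a,b).$$

**Comparing the heights.** Solving for the intersection of the tangents and applying AM–GM gives

$$w-h=\frac{k(ab)^k(b-a)}{b^k-a^k}\le(ab)^{K/2}\le\bar u^K.$$

Since $w\ge\bar u$, it follows that $h\ge G(\bar u)$. Therefore

$$1-\psi(a,b)=\frac{h-G(w)}h\le\frac{\Delta(a,b)}{G(\bar u)}=1-\chi(a,b).\qquad∎$$

### B.3 Proof of the Radial Bounds

We prove part 1 of Theorem 4. Apply Lemma 8 with $N=n+1$, $\varepsilon=0$ and $P$ the whole cube. For every chain with $n+1$ cells,

$$\lambda\le\max_j\chi(t_{j-1},t_j). \tag{12}$$

Choose the chain of Lemma 7 whose tangent ratios all equal $\rho_{K,n+1}$. Lemma 9 gives $\lambda\le\rho_{K,n+1}$.

For the explicit bound, consider a cell $[a,b]\ne[0,1]$. Put $\bar u=(a+b)/2$, $\zeta=(b-a)/(b+a)$ and $\Sigma=a^k+b^k$. Let $O(y)$ and $E(y)$ be the odd and even parts of $(1+y)^k$. Comparing binomial coefficients shows that $O'(y)\le kE(y)\le kE(\zeta)$ on $[0,\zeta]$. Thus $O(\zeta)^2\le2kE(\zeta)\int_0^\zeta O$, and

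$$\Delta(a,b)=K\bar u^K\int_0^\zeta O(y)\,dy\ \ge\ \kappa\,\bar u^K\frac{O(\zeta)^2}{E(\zeta)}=\kappa\,\bar u\,\frac{(b^k-a^k)^2}{2\Sigma}.$$

Also $G(a)+G(b)=a(1-a^k)+b(1-b^k)\le\bar u\,(2-\Sigma)$. Hence

$$\frac1{\chi(a,b)}-1=\frac{2\Delta(a,b)}{G(a)+G(b)}\ge\kappa\,\frac{(b^k-a^k)^2}{\Sigma(2-\Sigma)}. \tag{13}$$

Take $\delta=\pi/(2n+4)$ and the chain

$$t_j^k=\frac12\Bigl(1-\frac{\cos((2j+1)\delta)}{\cos\delta}\Bigr),\qquad0\le j\le n+1.$$

On its $j$th cell, $\Sigma=1-\cos(2j\delta)$ and $b^k-a^k=\tan\delta\,\sin(2j\delta)$. The right side of (13) is therefore $\kappa\tan^2\delta$ on every cell. Substitution in (12) completes the proof of (5). ∎

### B.4 Proof of the Scalar Bound

We prove part 2, and may assume that $\lambda>0$. Take $L=2$. The first draft token is uniform on $\{1,\dots,M\}$, where $M\ge2$. Independently, the second is $1$ with probability $1/K$ and $0$ otherwise.

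**The mass determines the state.** Fix a first token $i$. If two feasible assignments share $\sigma_i$, they share $r(i)$, because their splice has total mass one. The feasible pairs $(\sigma_i,r(i))\in\mathbb R^2$ thus form a convex set that is the graph of a function. This function is affine. It is not constant, since $\lambda>0$ and $\mathcal R_K(q)$ contains proposals with $r(i)=1/M$ and with $r(i)=M^{-K}$. Hence $r(i)$ determines $\sigma_i$.

**Splicing all branches.** Let $r^i$ be the law induced by the following selector. It chooses uniformly unless exactly one candidate begins with $i$. In that case it takes this candidate if its second token is $1$, and otherwise chooses uniformly among the rest. The exceptional candidate is still chosen with probability $1/K$, so

$$r^i(i)=\frac1M,\qquad q(i,0)-r^i(i,0)=\frac{k}{KM}\Bigl(1-\frac1M\Bigr)^k.$$

Radial coverage supplies assignments producing $q$ and each $(1-\lambda)q+\lambda r^i$. The assignment for $r^i$ agrees at prefix $i$ with the one for $q$. Splice all $M$ subtrees into the assignment for $q$. Applying (2) to the result, with $T$ the set of paths ending in $0$, gives

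$$\lambda\,\frac kK\Bigl(1-\frac1M\Bigr)^k\le G(k/K)=\frac kK\,(1-d_K).$$

Let $M\to\infty$. ∎

### B.5 From Objective to Radial Coverage

We prove part 3. In a martingale scheme, leaf states extend to a feasible assignment exactly when they lie in $C$ and their $q$-mean is the root state. Thus $\mathcal F(q)$ is compact and convex. Like $\mathcal R_K(q)$, it is unchanged by an injective relabeling of the paths.

Let $f$ assign a nonnegative integer to each path. Relabel $X$ as $f(X)$ copies of the token $0$, followed by copies of a token private to $X$, up to total length $1+\max f$. Let the target emit $0$ after every prefix. By (1), only the prefixes $0^i$ have retained mass, and

$$\mu_r(0^i)=r(0^i)=r\{X:f(X)\ge i\}.$$

Hence $J(r)=1+\langle f,r\rangle$. Objective coverage gives

$$\max_{r\in\mathcal F(q)}\langle f,r\rangle\ge(1-\lambda)\langle f,q\rangle+\lambda\max_{r\in\mathcal R_K(q)}\langle f,r\rangle.$$

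By positive scaling, addition of constants and continuity, this holds for every real $f$. The separation theorem now gives $(1-\lambda)q+\lambda\mathcal R_K(q)\subseteq\mathcal F(q)$. ∎

### B.6 Proof of the General Objective Bound

We prove part 4. Use the draft of Appendix B.1 with $N=n+2$ and $t_j=(j/N)^{2/K}$. Let

$$P=\Bigl\{\xi\in[-1,1]^N:\sum_j\xi_j\Delta_j=0\Bigr\}.$$

For $\xi\in P$, take the target $p=r^\xi$. It is realizable, so $J^\star=3$. Since $p(\pm)=q(\pm)=1/2$, (1) gives $J(q)=3-\mathrm{TV}(p,q)$. Every $r$ has $J(r)\le3-\mathrm{TV}(p,r)$, because $\mu_r\le\min\{r,p\}$. Finally, (2) and the inequality $(1+1/k)^k\le K$ give

$$\mathrm{TV}(p,q)\le\max G=\frac kK\,K^{-1/k}\le(k/K)^2.$$

For every $\varepsilon>(1-\lambda)(k/K)^2$, objective coverage therefore supplies a member of $\mathcal F(q)$ within $\varepsilon$ of $r^\xi$. Lemma 8, with its parameter $\lambda$ set to $1$, yields

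$$\min_j\Delta_j\le(1-\lambda)(k/K)^2. \tag{14}$$

For $\zeta\ge0$, the binomial theorem gives $\sinh K\zeta\ge K\cosh^k\zeta\,\sinh\zeta$. Integrating gives $\cosh^K\zeta-1\le(\cosh K\zeta-1)/K$. Writing $a=ge^{-\zeta}$ and $b=ge^{\zeta}$, we obtain

$$\Delta(a,b)=g^K(\cosh K\zeta-\cosh^K\zeta)\ge\frac kK\,g^K(\cosh K\zeta-1)=\frac k{2K}\bigl(b^{K/2}-a^{K/2}\bigr)^2.$$

The resulting bound extends to $a=0$ by continuity. Hence $\Delta_j\ge k/(2KN^2)$ for every $j$, and (14) gives $1-\lambda\ge\kappa/N^2$. ∎

## C Proofs for Window Allocation

We prove Theorem 6.

**Optimality.** For a stock of total mass $M$, let $H(u)$ be the $\omega$-value of its highest-graded $u$ units. This function is concave on $[0,M]$ with $H(0)=0$, and hence subadditive. Let $S$ be the set of unprocessed tokens, so that $\sum_{x\in S}q_x=M$. Every allocation of the stock to $S$ has objective at most

$$\Phi(H,S)=\min_{T\subseteq S}\Bigl\{H\Bigl(\sum_{x\in T}q_x\Bigr)+\sum_{x\in S\setminus T}c_x\Bigr\}.$$

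We show by induction on $|S|$ that the window rule attains this bound. The empty case is immediate.

Let $x$ be the next token. The window starting at $t$ has value $W(t)=H(t+q_x)-H(t)$, which is continuous and nonincreasing in $t$. Let the chosen window start at $t$, and put $z=W(t)$. The token contributes

$$g=\min\{z,c_x\}=\min\{H(q_x),c_x\}.$$

The remaining stock has value function $\tilde H(u)=H(u)$ for $u\le t$ and $\tilde H(u)=H(u+q_x)-z$ for $u>t$. We claim that

$$g+\tilde H(u)\ge\min\{c_x+H(u),\,H(u+q_x)\}\qquad(0\le u\le M-q_x). \tag{15}$$

There are three cases.

- If $u\le t$, the claim follows from subadditivity.
- If $u>t$ and $z\le c_x$, the left side equals $H(u+q_x)$.
- If $u>t$ and $z>c_x$, then $z=\min W$ and $g=c_x$. Thus $\tilde H(u)=H(u)+W(u)-z\ge H(u)$, and the claim follows.

Apply (15) with $u$ the draft mass of a set minimizing $\Phi(\tilde H,S\setminus\{x\})$. This gives $g+\Phi(\tilde H,S\setminus\{x\})\ge\Phi(H,S)$ and completes the induction.

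**Complexity.** The function $W$ is piecewise linear with at most $2n$ interior breakpoints, obtained by merging two sorted lists. Each token therefore needs $O(n)$ operations.

**Losslessness.** The rule at $s$ is a deterministic function of $\alpha_s$, $B_s$, $p(\cdot\mid s)$ and $q(\cdot\mid s)$. It defines one process satisfying (3) on the entire prefix tree, independently of the sampled candidates. Algorithm 1 evaluates this process along the drafts. By Theorem 1, it passes to BV the exact conditionals of the selected path. BV is lossless for that proposal.

**The first token.** Every feasible point of (6) at the root extends to a gate process, by copying each state to its descendants. The root allocation thus maximizes $\sum_x\min\{r(x),p(x)\}$ over $\mathcal G_v(q)$. This is the probability of retaining the first token, and it is concave in $r$. The radial inclusion of Theorem 3 gives the claimed fraction of the optimal gain. ∎
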